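# A short convergence proof for optimal load-side frequency control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controllable loads can supply part of the frequency regulation that is usually left to generators. Mallada, Zhao and Low designed a distributed controller for this purpose and proved that it converges globally to an optimal operating point for all positive gains. Their setting is a connected, lossless, linearized network with positive damping, smooth strongly convex costs that blow up at the load limits, and a feasible dispatch strictly inside those limits. Their proof applies an invariance principle for discontinuous systems to a reduced Lagrangian.

In this paper we prove the same theorem, under the same assumptions, from one energy inequality and Barbălat's lemma. No invariance principle is used, and the discontinuous equation enters the convergence argument only through the energy inequality. Completing one square then gives their robustness theorem, which concerns Lipschitz marginal costs and sufficiently small errors in the damping estimates, with a separate tolerance at each bus.

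## I. Introduction

After a disturbance, a power network must regain its nominal frequency, return the exchanges between areas to schedule, and bring every line within its rating. Zhao, Topcu, Li and Low [2] showed that frequency-responsive loads and the swing dynamics together solve an optimization problem. Mallada, Zhao and Low [1] added virtual flows to this design and obtained a load controller that meets all three requirements at minimum cost. Their main result [1, Thm. 10] says that the set of closed-loop equilibria is globally asymptotically stable, and that each trajectory tends to a single optimal point.

Three features complicate the analysis. The line limits make the vector field discontinuous, the load frequencies are defined implicitly, and the underlying Lagrangian is affine in some primal and some dual variables. Earlier work on these difficulties falls into three groups.

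The first group studies *general saddle-point dynamics*, using the squared distance to a saddle point as a Lyapunov function [3], [4]. With projections, the proofs in [6]–[8] rely on the invariance principle of [5]. To apply it, one establishes uniqueness of solutions, continuous dependence on initial data and invariance of limit sets. The results [6, Thm. 4.5], [7, Thm. 4.2] and [8, Cor. 10] require strict convexity or concavity in all primal or all dual variables, so they do not cover the present system. The more general criterion [8, Thm. 7] assumes that trajectories on which a certificate vanishes are stationary. Showing that trajectories without dissipation are stationary is the longest part of the proof in [1].

The second group applies *energy methods to related power-system controllers* [9]–[11]. These works also conclude by analyzing an invariant set. The third approach *integrates energy estimates* and finishes with Opial's argument [13]. Niederländer [12] does this for equality-constrained problems, where there is no projection.

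*Contributions of this work:* We prove the theorem of [1] directly on the differential-algebraic closed loop, following one trajectory. The energy inequality shows that the frequencies and prices converge. One rule then does the remaining work: if an unprojected variable converges, the right-hand side of its equation tends to zero. Applying it to three equations yields the optimality conditions.

This removes the invariance principle together with its prerequisites. It also removes the strict concavity and implicit differentiation lemmas [1, Lemmas 4 and 9] and the case analysis of the projected multipliers. The optimality of equilibria [1, Thm. 8] becomes a by-product. For the robustness result [1, Thm. 14], one scalar identity replaces the Hessian computations and the Routh–Hurwitz test.

The theorems are due to [1], and the individual tools are known. The energy is that of [1], [3], [4], and the cancellation of its coupling terms is the usual passivity computation, as in [9], [11]. Reading complementary slackness from the dissipation is done in the proof of [6, Thm. 4.5]. The conserved quantity in our Step 3 and the Opial-type argument in Step 4 both appear in [1]. Our contribution is the shorter route through these ingredients.

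## II. Preliminaries

We write $\mathbf 1$ for the all-ones vector and $v_S$ for the entries of $v$ indexed by $S$. For a positive definite matrix $T$, let $\|v\|_T^2:=v^\top Tv$. A *trajectory* is a locally absolutely continuous curve on $[0,\infty)$ that satisfies the equations almost everywhere. Its *cluster points* are its limits along sequences $t_k\to\infty$. A set is *globally asymptotically stable* if it is Lyapunov stable and attracts every trajectory.

We use Barbălat's lemma in the following form. All lemmas are proved in the Appendix.

**Lemma 1 (Barbălat).** *Let $z:[0,\infty)\to\mathcal Z$ be a bounded Lipschitz curve in a closed set $\mathcal Z\subseteq\mathbb R^n$, and let $g:\mathcal Z\to\mathbb R^m$ be continuous. If $\int_0^t g(z(s))\,ds$ has a finite limit as $t\to\infty$, then $g(z(t))\to0$.*

### A. Network Model

The model is that of [1]. The network is a connected graph with oriented lines $\mathcal E$ and buses $\mathcal N$, partitioned into generator buses $\mathcal G$ and load buses $\mathcal L$. Let $C$ be its incidence matrix, $B$ the positive diagonal matrix of susceptances, and $L_B:=CBC^\top$. Connectedness gives $\ker L_B=\ker C^\top=\mathbb R\mathbf 1$.

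The frequency deviations $\omega$ and line flows $P$ obey

$$M\dot\omega=P^{in}-d-D\omega-CP, \tag{1a}$$

$$T_P\dot P=C^\top\omega. \tag{1b}$$

Here $P^{in}$ is a constant injection and $d$ is the controllable load. The matrices $D$ and $M$ are diagonal, with $D_i>0$ at every bus, $M_i>0$ on $\mathcal G$ and $M_i=0$ on $\mathcal L$. The symbol $M\dot\omega$ means the derivative of $M\omega$, so the load rows of (1a) are algebraic. Physically $T_P=B^{-1}$, but we allow any positive diagonal matrix.

### B. Operational Constraints

Let the rows of $E_{\mathcal K}$ be the indicator vectors of the control areas, and put $\hat C:=E_{\mathcal K}C$. The area schedules and thermal limits are

$$\hat CP=\hat P,\qquad \underline P\le P\le\overline P. \tag{2}$$

To express them in terms of phases, set

$$A:=\begin{bmatrix}\hat C\\ I\\ -I\end{bmatrix}BC^\top,\qquad b:=\begin{bmatrix}\hat P\\ \overline P\\ -\underline P\end{bmatrix}. \tag{3}$$

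Let $\mathcal I$ index the last two blocks of rows. We write $A\theta\preceq b$ for inequality in the rows $\mathcal I$ and equality in the other rows. This is exactly (2) for $P=BC^\top\theta$. Note that $A\mathbf 1=0$.

## III. Optimal Load-side Control

The target operating point minimizes the total cost of adjusting the loads.

**Problem 1 (OLC).**

$$\min_{d,\omega,\theta}\ \sum_{i\in\mathcal N}c_i(d_i)\quad\text{subject to}\quad \omega=0,\quad P^{in}-d=L_B\theta,\quad A\theta\preceq b. \tag{4}$$

We keep the two standing assumptions of [1].

**Assumption 1 (Costs).** The domain of $c_i$ is an interval $\mathcal D_i$, possibly unbounded. In its interior, $c_i$ is $C^2$ with $c_i''\ge\alpha>0$, and $c_i\to+\infty$ at each finite endpoint.

**Assumption 2 (Feasibility).** Problem 1 has a feasible point with $d_i\in\operatorname{Int}\mathcal D_i$ for all $i$.

### A. Distributed Controller

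Let $f_i:=(c_i')^{-1}$, and let $f$ apply these maps entrywise. The controller of [1] maintains prices $\lambda$, virtual phases $\phi$, and multipliers $\mu=(\pi,\rho^+,\rho^-)$ for the three blocks of (3):

$$T_\lambda\dot\lambda=P^{in}-d-L_B\phi, \tag{5a}$$

$$T_\phi\dot\phi=L_B\lambda-A^\top\mu, \tag{5b}$$

$$T_\mu\dot\mu=[A\phi-b]^+_\mu, \tag{5c}$$

$$d=f(\lambda+\omega). \tag{5d}$$

The inverse gains $T_\lambda,T_\phi,T_\mu$ are arbitrary positive diagonal matrices. The projection $[v]^+_\mu$ replaces $v_j$ by zero when $j\in\mathcal I$, $\mu_j=0$ and $v_j<0$. It leaves the other entries unchanged.

The state is $z:=(\omega_{\mathcal G},P,\lambda,\phi,\mu)$. As in [1], the multipliers $\rho^\pm$ are nonnegative, so the state space is $\mathcal Z:=\{z:\mu_{\mathcal I}\ge0\}$.

**Lemma 2 (Well-posedness).** *Under Assumption 1, each $f_i$ is strictly increasing and Lipschitz on $\mathbb R$. The load rows of (1a), together with (5d), determine $\omega_{\mathcal L}$ and $d$ as Lipschitz functions of $z$. From each point of $\mathcal Z$ starts a unique trajectory of (1), (5) in $\mathcal Z$.*

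From now on $\omega$ and $d$ are regarded as functions of $z$.

**Remark 3.** In [1] the convergence theorem is phrased for the gradient law of the reduced Lagrangian

$$\max_{\omega_{\mathcal L}}\Big\{(\lambda+\omega)^\top P^{in}-\sum_i\psi_i(\lambda_i+\omega_i)-\tfrac12\omega^\top D\omega-\omega^\top CP-\lambda^\top L_B\phi+\mu^\top(A\phi-b)\Big\},$$

where $\psi_i$ is the convex conjugate of $c_i$, so that $\psi_i'=f_i$. The maximizer solves the load rows of (1a). By the envelope theorem, the gradient is that of the expression in braces, evaluated at the maximizer. Descent in $(P,\phi)$ and projected ascent in $(\omega_{\mathcal G},\lambda,\mu)$ therefore give precisely (1), (5). This identifies the two formulations, and the Lagrangian plays no further role.

### B. Optimality Conditions

Let $E^*$ be the set of states $z\in\mathcal Z$ that satisfy

$$\omega=0,\qquad CP=L_B\phi=P^{in}-f(\lambda), \tag{6a}$$

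$$L_B\lambda=A^\top\mu, \tag{6b}$$

$$A\phi\preceq b,\qquad \mu^\top(b-A\phi)=0. \tag{6c}$$

These are the Karush–Kuhn–Tucker (KKT) conditions of (4) at $\theta=\phi$, together with power balance for the physical flows.

**Lemma 4 (Optimality).** *Under Assumptions 1 and 2, $E^*$ is nonempty. For each $z\in E^*$, the point $(d,\omega,\theta)=(f(\lambda),0,\phi)$ solves OLC.*

## IV. Optimality and Convergence

Let $E\subseteq\mathcal Z$ be the set of equilibria of (1), (5). The following is the main theorem of [1], stated together with the description of $E$.

**Theorem 5 (Global Convergence).** *Under Assumptions 1 and 2, and for all positive gains, $E=E^*$ and this set is globally asymptotically stable in $\mathcal Z$. Every trajectory converges to a single point of $E$, which is optimal for OLC.*

*Proof.* The argument has four steps.

- **Step 1:** The distance to any point of $E^*$ is nonincreasing.
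- **Step 2:** The frequencies and prices converge.
- **Step 3:** Every cluster point lies in $E^*$.
- **Step 4:** The whole trajectory converges.

**Proof of step 1:** Fix any $z^*\in E^*$, which is possible by Lemma 4. A tilde denotes a deviation from the value at $z^*$. Put $\sigma:=b-A\phi^*$. Subtracting (6) from the dynamics gives

$$\begin{aligned}
M\dot\omega&=-\tilde d-D\omega-C\tilde P,\\
T_P\dot P&=C^\top\omega,\\
T_\lambda\dot\lambda&=-\tilde d-L_B\tilde\phi,\\
T_\phi\dot\phi&=L_B\tilde\lambda-A^\top\tilde\mu,\\
T_\mu\dot\mu&=[A\tilde\phi-\sigma]^+_\mu.
\end{aligned}$$

Take inner products of these equations with $\omega,\tilde P,\tilde\lambda,\tilde\phi,\tilde\mu$, respectively, and add. The left sides sum to the derivative of

$$U:=\tfrac12\|z-z^*\|_T^2,\qquad T:=\operatorname{blockdiag}(M_{\mathcal G},T_P,T_\lambda,T_\phi,T_\mu).$$

On the right, $\tilde\mu^\top[v]^+_\mu\le\tilde\mu^\top v$ for every $v$, because each term deleted by the projection equals $-\mu_j^*v_j\ge0$. Once the projection is dropped, the terms containing $C$, $L_B$ and $A$ cancel in pairs. Since $\mu^{*\top}\sigma=0$, we obtain, almost everywhere,

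$$\dot U\le-W(z),\qquad W(z):=\omega^\top D\omega+u^\top\tilde d+\mu^\top\sigma, \tag{7}$$

where $u:=\tilde\lambda+\omega$ and $\tilde d=f(\lambda^*+u)-f(\lambda^*)$.

The first term of $W$ is positive unless $\omega=0$. The second is positive unless $u=0$, because each $f_i$ is strictly increasing. The third is nonnegative, because $A\phi^*\preceq b$ and $\mu_{\mathcal I}\ge0$. Thus $W$ is continuous and nonnegative on $\mathcal Z$, and

$$W(z)=0\quad\Longrightarrow\quad\omega=0,\quad\lambda=\lambda^*,\quad\mu^\top\sigma=0. \tag{8}$$

**Proof of step 2:** By (7), the trajectory is bounded and $\int_0^\infty W(z(t))\,dt\le U(z(0))$. The right-hand sides of (1), (5) are bounded on bounded sets, so the trajectory is Lipschitz. Lemma 1 gives $W(z(t))\to0$, and hence $W$ vanishes at every cluster point. By (8) and boundedness,

$$\omega\to0,\qquad\lambda\to\lambda^*,\qquad\mu^\top\sigma\to0. \tag{9}$$

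**Proof of step 3:** The right-hand sides of (1a), (5a) and (5b) are continuous functions of $z$. Up to constants, their integrals are $M\omega$, $T_\lambda\lambda$ and $T_\phi\phi$. By Lemma 1, each right-hand side tends to zero as soon as its integral converges.

By (9), this applies to (1a) and (5a). Since $d\to f(\lambda^*)$, we get

$$CP\to P^{in}-f(\lambda^*),\qquad L_B\phi\to P^{in}-f(\lambda^*)=L_B\phi^*. \tag{10}$$

Next, $\mathbf 1^\top T_\phi\phi$ is constant by (5b), because $L_B\mathbf 1=0$ and $A\mathbf 1=0$. The linear map $\phi\mapsto(L_B\phi,\mathbf 1^\top T_\phi\phi)$ is injective, so $\phi$ converges. By (10), its limit lies in $\phi^*+\mathbb R\mathbf 1$. Lemma 1 now applies to (5b) as well, and therefore

$$L_B\lambda-A^\top\mu\to0,\qquad b-A\phi\to\sigma. \tag{11}$$

At any cluster point, (9) and (10) give (6a), and the first limit in (11) gives (6b). The second limit gives $A\phi=A\phi^*\preceq b$ and, by (9), $\mu^\top(b-A\phi)=\mu^\top\sigma=0$. This is (6c), so the cluster point lies in $E^*$.

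**Proof of step 4:** The bounded trajectory has a cluster point $\bar z$, and $\bar z\in E^*$. By Step 1 with $z^*=\bar z$, the distance $\|z(t)-\bar z\|_T$ is nonincreasing. It tends to zero along a sequence, so $z(t)\to\bar z$. This point is optimal by Lemma 4.

An equilibrium is a constant trajectory, so $E\subseteq E^*$. Conversely, (6) makes the right-hand sides of (1) and (5a)–(5c) vanish, so $E^*\subseteq E$. Finally, taking the infimum over $z^*$ in Step 1 shows that the $T$-distance from $z(t)$ to $E$ is nonincreasing. Hence $E$ is Lyapunov stable. ∎

For completeness we pass from virtual to physical flows, by essentially the argument of [1, Thm. 11].

**Theorem 6 (Physical Flows).** *Under Assumptions 1 and 2, the limit $\bar z$ of any trajectory has a flow vector $P^\infty$ with $\hat CP^\infty=\hat P$. If $T_P=B^{-1}$ and $P(0)\in\operatorname{range}(BC^\top)$, then also $\underline P\le P^\infty\le\overline P$.*

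*Proof.* By (6), $\hat CP^\infty=E_{\mathcal K}L_B\bar\phi=\hat CBC^\top\bar\phi=\hat P$. Under the additional hypotheses, (1b) keeps $P(t)$ in $\operatorname{range}(BC^\top)$, so $P^\infty=BC^\top\theta$ for some $\theta$. Then $L_B\theta=L_B\bar\phi$ by (6a). Hence $P^\infty=BC^\top\bar\phi$, and (6c) gives the limits. ∎

## V. Convergence under Uncertainty

To avoid measuring $P^{in}-d$, the authors of [1] replace (5a) with

$$T_\lambda\dot\lambda=M\dot\omega+\operatorname{diag}(a_i)\,\omega+CP-L_B\phi,$$

where $a_i$ is an estimate of $D_i$. Put $\delta_i:=a_i-D_i$ and $\Delta:=\operatorname{diag}(\delta_i)$. By (1a), the new law is

$$T_\lambda\dot\lambda=P^{in}-d-L_B\phi+\Delta\omega. \tag{12}$$

**Theorem 7 (Inexact Damping).** *Let Assumptions 1 and 2 hold. Suppose that at every bus $a_i>0$ and*

$$s\mapsto f_i(s)-\frac{\delta_i^2}{4a_i}\,s\quad\text{is strictly increasing on }\mathbb R. \tag{13}$$

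*Then Theorems 5 and 6 remain true with (12) in place of (5a). In particular, they remain true if each $c_i'$ is $\ell_i$-Lipschitz and*

$$\delta_i^2<4(D_i+\delta_i)/\ell_i. \tag{14}$$

*Proof.* The term $\Delta\omega$ is Lipschitz in $z$, so Lemma 2 still holds. In Step 1 it adds $\tilde\lambda^\top\Delta\omega=(u-\omega)^\top\Delta\omega$ to $\dot U$. Thus $\dot U\le-W$ now holds with

$$\begin{aligned}
W&=\sum_i\big(a_i\omega_i^2-\delta_i\omega_iu_i+u_i\tilde d_i\big)+\mu^\top\sigma\\
&=\sum_i a_i\Big(\omega_i-\frac{\delta_i}{2a_i}u_i\Big)^2+\sum_i u_i\Big(\tilde d_i-\frac{\delta_i^2}{4a_i}u_i\Big)+\mu^\top\sigma.
\end{aligned}$$

By (13), the second sum in the last line is positive unless $u=0$. When $u=0$, the first sum is positive unless $\omega=0$. So $W$ is again continuous and nonnegative, and it satisfies (8). The rest of both proofs is unchanged, since $\Delta\omega$ tends to zero by (9) and vanishes on $E^*$.

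If $c_i'$ is $\ell_i$-Lipschitz, every difference quotient of $f_i$ is at least $1/\ell_i$. Condition (14) gives $a_i>0$ and $\delta_i^2/(4a_i)<1/\ell_i$, which implies (13). ∎

**Remark 8.** The hypothesis of [1, Thm. 14] is that all $c_i'$ are $\ell$-Lipschitz and

$$|\delta_i-2/\ell|<2\sqrt{\ell^{-2}+D_{\min}/\ell},\qquad D_{\min}:=\min_iD_i.$$

Squaring turns this into $\delta_i^2<4(D_{\min}+\delta_i)/\ell$, which implies (14). That theorem is therefore contained in Theorem 7.

## VI. Concluding Remarks

Global convergence of the controller of [1] follows from the inequality (7) and from Barbălat's lemma applied along one trajectory. The argument never needs to know when the projection is active: a cluster point inherits feasibility from the reference optimum and complementary slackness from the dissipation. The proof of Theorem 5 uses no property of $A$ other than $A\mathbf 1=0$. It therefore covers any linear equality and inequality constraints on the flows for which Assumption 2 holds.

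## Appendix: Proofs of the Lemmas

### A. Proof of Lemma 1

We use the direct argument of [14]. The function $\gamma(t):=g(z(t))$ is uniformly continuous, because $z$ is Lipschitz and stays in a compact subset of $\mathcal Z$. Let $\varepsilon(\cdot)$ be its modulus of continuity. For every $h>0$,

$$\|\gamma(t)\|\le\frac1h\Big\|\int_t^{t+h}\gamma(s)\,ds\Big\|+\varepsilon(h).$$

Let $t\to\infty$ and then $h\to0$. ∎

### B. Proof of Lemma 2

The increasing function $c_i'$ is unbounded at both ends of $\operatorname{Int}\mathcal D_i$. At an infinite end this follows from $c_i''\ge\alpha$. At a finite end, a bounded derivative would keep $c_i$ bounded. Hence $f_i$ is defined on $\mathbb R$, strictly increasing and $(1/\alpha)$-Lipschitz.

For $i\in\mathcal L$, put $s=\lambda_i+\omega_i$. Row $i$ of (1a) becomes

$$D_is+f_i(s)=P_i^{in}-(CP)_i+D_i\lambda_i.$$

The left side is continuous in $s$, with difference quotients at least $D_i>0$. It therefore has a Lipschitz inverse on $\mathbb R$, which proves the second claim.

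The closed loop is thus the projection of a Lipschitz vector field onto the tangent cones of the closed convex polyhedron $\mathcal Z$. Such a system has, from each point of the polyhedron, a unique solution in it on $[0,\infty)$; see [15, Thm. 2.5], restated in [6, Prop. 2.2]. We need this result only to know that trajectories exist. ∎

### C. Proof of Lemma 4

The vectors $d$ for which some $\theta$ satisfies the linear constraints of (4) form a polyhedron, hence a closed set. By Assumption 2, this set meets $\prod_i\operatorname{Int}\mathcal D_i$. By Assumption 1, the sublevel sets of the cost are compact subsets of that open box. So (4) has a minimizer $(d,0,\theta)$ with $d$ in the open box.

At a minimizer of a $C^1$ function subject to finitely many affine constraints, KKT multipliers exist without further qualification [16, Ch. 12]. Here they are vectors $\lambda$ and $\mu$ with

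$$c_i'(d_i)=\lambda_i,\qquad L_B\lambda=A^\top\mu,\qquad\mu_{\mathcal I}\ge0,\qquad\mu^\top(b-A\theta)=0.$$

Set $\phi=\theta$, $P=BC^\top\theta$ and $\omega_{\mathcal G}=0$. Then $\omega_{\mathcal L}=0$ solves the load rows of (1a), and (6) holds. Hence $E^*\ne\emptyset$.

Conversely, let $z\in E^*$ and $d=f(\lambda)$. For any feasible point $(d',0,\theta')$, convexity and (6) give

$$\sum_i\big(c_i(d_i')-c_i(d_i)\big)\ge\lambda^\top(d'-d)=\lambda^\top L_B(\phi-\theta')=\mu^\top(b-A\theta')\ge0.$$

So the feasible point $(d,0,\phi)$ is optimal. ∎
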